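\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\sd}{\operatorname{sd}}

\title{The Value of a Known Loss in Performative Prediction\\ without Response Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In performative prediction the learner usually knows its loss but does not know how the population reacts to a decision in $\R^d$. Without a response model, the best known methods use $O(d^2\eps^{-6})$ samples to find an $\eps$-stationary point of a risk with Lipschitz gradient. Knowledge of the loss has so far not changed this rate. We determine how much that knowledge is worth.

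We consider data in $\R^m$, losses with Lipschitz gradient, and nonparametric responses under which smooth statistics of the population have $\beta$ bounded derivatives in the decision. The risk itself need not be twice differentiable. We prove that the minimax sample complexity is
\[
\Theta\Bigl(d^2\eps^{-6}\,\min\{1,\eps\sqrt m\}^{3(\beta-2)/(\beta-1)}\Bigr).
\]
The upper bound holds for all $d$. The lower bound holds once $d$ exceeds an arbitrarily small power of $1/\eps$. For fixed $m$, the rate approaches $d^2\eps^{-3}$ as $\beta$ grows.

The optimal method evaluates the known loss at artificially perturbed data. We show that methods which use a sample $z$ only through the function $\ell(z;\cdot)$ need $\Omega(d^2\eps^{-6})$ samples for every $\beta$, as soon as $d$ and $m$ exceed a small power of $1/\eps$. We also treat nonsmooth losses, where the dependence on the Goldstein radius $\delta$ improves from $\delta^{-3}$ to $\delta^{-1}$.
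\end{abstract}

\section{Introduction}

A lender who changes a scoring rule also changes the applications it will receive. Performative prediction~\cite{perdomo} describes such feedback by a map from decisions $x\in\R^d$ to distributions $D(x)$ of data $z\in\R^m$. For a loss $\ell$, the decoupled risk and the performative risk are
\[
R(x,y)=\E_{z\sim D(y)}[\ell(z;x)],\qquad PR(x)=R(x,x).
\]
The function $PR$ is generally nonconvex, so we seek an $\eps$-stationary point ($\eps$-SP), that is, a point with $\|\nabla PR(x)\|\le\eps$.

Du, Xie and Dong~\cite{du} argue that a learner facing a heterogeneous population should avoid a response model but should use the loss, which it knows. Their trust-region method PTRO differentiates the loss directly and applies finite differences only to the response. This helps in their experiments. Their guarantee of $O(d^3\eps^{-6})$ samples, however, does not improve on the $O(d^2\eps^{-6})$ of black-box methods. This leaves the question: \emph{Does knowing the loss reduce the sample complexity of model-free performative optimization, and by how much?}

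We answer it on a scale of nonparametric classes. Call a response \emph{$\beta$-sensitive} if $y\mapsto\E_{D(y)}\varphi$ has $\beta$ bounded derivatives whenever the statistic $\varphi$ does. Order one corresponds to the usual Wasserstein sensitivity. A population whose members respond smoothly, each by a different unknown rule, is sensitive of every order.

A smooth response does not make the risk smooth, because the risk inherits the roughness of the loss. For a loss with only a Lipschitz gradient, such as the Huber loss, finite differences need a step of order $\eps$. They then divide sampling noise of order one by $\eps$. Our starting point is that a known loss can be split, as a function of the \emph{data}, into a smooth part and a sequence of rough parts of small amplitude. The smooth part carries almost all the noise but tolerates a long step. The rough parts need short steps but carry little noise. \emph{Multilevel Performative Descent} (MPD) probes each part at its own distance.

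Write
\begin{equation}\label{eq:rate}
N_\beta(\eps):=d^2\eps^{-6}\min\{1,\eps\sqrt m\}^{3(\beta-2)/(\beta-1)} .
\end{equation}
Our contributions are the following, where $\eta>0$ is an arbitrary constant.
\begin{itemize}
\item MPD finds an $\eps$-SP with $O(N_\beta(\eps))$ samples in $O(\eps^{-2})$ iterations (Theorem~\ref{thm:upper}).
\item No method does better, for any $m$, when $d\ge\eps^{-\eta}$ (Theorem~\ref{thm:lower}). In this range and for $\beta\ge3$, the rate $d^2\eps^{-6}$ can therefore be improved exactly when $m=o(\eps^{-2})$.
\item Methods that evaluate the loss only at observed data, including PTRO, need $\Omega(d^2\eps^{-6})$ samples for every $\beta$ when $d,m\ge\eps^{-\eta}$ (Theorem~\ref{thm:sep}). The full use of a known loss can thus nearly halve the exponent of $1/\eps$.
\item For Lipschitz losses, the same estimator finds a $(\delta,\eps)$-Goldstein stationary point with $\widetilde O(d^2m\,\delta^{-1}\eps^{-3-2/(\beta-1)})$ samples (Theorem~\ref{thm:nonsmooth}).
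\end{itemize}

\section{Related work}

One line of work fits a model of the response~\cite{miller,izzo,lin,hamaguchi}. Table~\ref{tab} lists the methods that do not. Among them, PTRO, Guided-ZO and PISO use gradients of the known loss in the decision. Faster black-box rates are available when the risk itself is smoother: $O(d^2\eps^{-9/2})$ with a Lipschitz Hessian~\cite{liu26}, and $O(d^2\eps^{-4-2/(\beta-1)})$ with $\beta$ derivatives~\cite{akhavan}. These results do not apply to our class, and Theorem~\ref{thm:sep} shows that no black-box method can replace them. Jagadeesan et al.~\cite{jagadeesan} showed that performative feedback is richer than bandit feedback for global regret. The methods we draw on are credited in Appendix~\ref{app:sources}.

\begin{table}[t]
\centering\small
\caption{Total samples needed for an $\eps$-SP without a response model. ``Loss'' means that a sample $z$ is used only through $\ell(z;\cdot)$. The earlier bounds do not assume $\beta$-sensitivity. By Theorem~\ref{thm:sep}, assuming it would not take them below $d^2\eps^{-6}$.}\label{tab}
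\begin{tabular}{lcc}
\toprule
Method & Feedback & Samples\\
\midrule
Guided-ZO~\cite{guided} & loss & $O(d^4\eps^{-6})$\\
PTRO~\cite{du} & loss & $O(d^3\eps^{-6})$\\
DFO$(\lambda)$~\cite{liu24} & loss & $\widetilde O(d^2\eps^{-6})$\\
Multi-direction ZO~\cite{hikima}, ZO-O2NC~\cite{liu26}, PISO~\cite{piso} & loss & $O(d^2\eps^{-6})$\\
Any method, $d,m\ge\eps^{-\eta}$ (Theorem~\ref{thm:sep}) & loss & $\Omega(d^2\eps^{-6})$\\
\midrule
MPD (Theorem~\ref{thm:upper}) & data & $O(N_\beta(\eps))$\\
Any method, $d\ge\eps^{-\eta}$ (Theorem~\ref{thm:lower}) & data & $\Omega(N_\beta(\eps))$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}

\paragraph{Notation.}
Let $|f|_k$ be the supremum of the Euclidean operator norm of the $k$th derivative of $f$, with $|f|_0=\sup|f|$, and let $\|f\|_k=\max_{1\le i\le k}|f|_i$. For a random vector, $\sd(X)=(\E\|X-\E X\|^2)^{1/2}$. Fix an integer $\beta\ge2$ and a number $\Lambda\ge1$. Constants $C,c>0$, including those hidden in asymptotic notation, depend only on $\beta$ and $\Lambda$, and in the lower bounds also on $\eta$. They never depend on $d$, $m$ or $\eps$.

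\paragraph{Objective.}
The learner starts at $x_0=0$ and must return an $\eps$-SP of $PR$ on $\R^d$.

\begin{assumption}[Loss]\label{as:loss}
The gradient of $\ell$ with respect to $(z,x)\in\R^m\times\R^d$ is $\Lambda$-Lipschitz, and $\|\nabla_z\ell\|\le\Lambda$.
\end{assumption}

\begin{assumption}[Moments and initial gap]\label{as:mom}
Each $D(y)$ has a finite first moment. For all $x,y$ and $z\sim D(y)$, we have $\sd(\ell(z;x))\le\Lambda$ and $\sd(\nabla_x\ell(z;x))\le\Lambda$. Moreover, $PR(0)-\inf PR\le\Lambda$.
\end{assumption}

\paragraph{Deployment and sampling.}
A method knows $\ell$ and may be randomized. It adaptively chooses decisions $y$ and receives one fresh sample $z\sim D(y)$ for each choice. Its cost is the number of samples. No individual is observed under two decisions.

\begin{definition}[Loss-feedback method]
A method uses loss feedback if it depends on each sample $z$ only through the function $x\mapsto\ell(z;x)$.
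\end{definition}

Such a method may still evaluate and differentiate all past losses at any decision.

\paragraph{Problem scope: $\beta$-sensitive responses.}
Write $D_\varphi(y)=\E_{z\sim D(y)}\varphi(z)$.

\begin{assumption}[Sensitivity of order $\beta$]\label{as:sens}
For $1\le k\le\beta$ and every $\varphi\in C^k(\R^m)$ with $\|\varphi\|_k<\infty$, the function $D_\varphi$ is $C^k$ and $|D_\varphi|_k\le\Lambda\|\varphi\|_k$.
\end{assumption}

This condition involves no density and no parametric family. With a constant $\Lambda$ depending on $\beta$, it holds at every order for the linear, mixture-linear and mixture-nonlinear responses in the experiments of~\cite{du}; see Appendix~\ref{app:examples}. A pair $(\ell,D)$ satisfying Assumptions~\ref{as:loss}--\ref{as:sens} is called \emph{admissible}.

\section{Multilevel Performative Descent}

Fix $\eps\in(0,1)$ and suppose first that $\eps\sqrt m\le1$. We decompose the loss into levels, build two estimators for each level, and then state the algorithm.

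\subsection{Decomposition of the loss}

For $j=0,\dots,J$, where $J=\lceil\log_2(1/\eps)\rceil$, set
\begin{equation}\label{eq:par}
\tau_j=\frac{2^{-j}}{\sqrt m},\qquad h=\bigl(\eps\,\tau_0^{\beta-2}\bigr)^{1/(\beta-1)},\qquad h_j=2^{-j}h .
\end{equation}
Here $\tau_j$ is a distance between data points and $h_j$ is a distance between decisions. They satisfy
\begin{equation}\label{eq:id}
\eps\le h\le\tau_0\le1,\qquad \tau_j^{2-\beta}h_j^{\beta-1}=2^{-j}\eps,\qquad d^2(\eps h)^{-3}=N_\beta(\eps).
\end{equation}
With a vector $g\sim\mathcal N(0,I_m)$ drawn by the learner, define
\[
\tilde\ell_\tau(z,g;x)=\tfrac12\bigl[\ell(z+\tau g;x)+\ell(z-\tau g;x)\bigr],\qquad
\lambda_0=\tilde\ell_{\tau_0},\qquad \lambda_j=\tilde\ell_{\tau_j}-\tilde\ell_{\tau_{j-1}}\quad(j\ge1).
\]
Evaluating $\lambda_j$ takes at most four loss evaluations and no deployment. Let
\[
\ell_j=\E_g\lambda_j,\qquad R_j(x,y)=\E_{z\sim D(y)}\ell_j(z;x),\qquad V_j=\nabla_xR_j+\nabla_yR_j .
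\]
The sum $\sum_jV_j(x,x)$ approximates $\nabla PR(x)$.

\subsection{Gradient estimators}

Let $L_0,\dots,L_{\beta-1}$ be the Lagrange basis polynomials for the nodes $0,\dots,\beta-1$.

\paragraph{Gradient of one level.}
Draw $u$ uniformly from the unit sphere of $\R^d$, draw $g$, and sample $z_i\sim D(y+ih_ju)$ for $0\le i<\beta$. Set
\begin{equation}\label{eq:G}
G_j(x,y)=\nabla_x\lambda_j(z_0,g;x)+\frac d{h_j}\sum_{i=0}^{\beta-1}L_i'(0)\,\lambda_j(z_i,g;x)\,u .
\end{equation}

\paragraph{Change of the gradient.}
For $x'=x+re$ with $\|e\|=1$ and $0<r\le h_j$, set
\begin{equation}\label{eq:Delta}
\Delta_j(x,x')=\bigl[G_j(x',x)-G_j(x,x)\bigr]+\sum_{i=0}^{\beta-1}\bigl(L_i(r/h_j)-L_i(0)\bigr)\,G_j(x',x+ih_je).
\end{equation}
The two terms in the bracket query the same decisions, and we compute them from the same $u,g,z_0,\dots,z_{\beta-1}$. The other terms use fresh draws.

\subsection{MPD}

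Level $j$ has refresh period $q_j$ and batch size $b_j$, where
\[
q_j=\lceil h_j/\eps\rceil,\qquad b_j=\bigl\lceil 2^{-j/2}d^2/(\eps h^3)\bigr\rceil .
\]

\begin{algorithm}[h]
\caption{MPD with accuracy parameter $\eps$}
\begin{algorithmic}[1]
\State $x_0\gets0$ and $K\gets\lceil\eps^{-2}\rceil$
\For{$t=0,\dots,K-1$}
 \For{$j=0,\dots,J$}
  \If{$q_j$ divides $t$}
   \State $v_{t,j}\gets$ mean of $q_jb_j$ independent copies of $G_j(x_t,x_t)$
  \Else
   \State $v_{t,j}\gets v_{t-1,j}+{}$mean of $b_j$ independent copies of $\Delta_j(x_{t-1},x_t)$
  \EndIf
 \EndFor
 \State $v_t\gets\sum_jv_{t,j}$ and $x_{t+1}\gets x_t-\eps\,v_t/\|v_t\|$ (any unit direction if $v_t=0$)
\EndFor
\State \Return $\hat x$, chosen uniformly from $x_0,\dots,x_{K-1}$
\end{algorithmic}
\end{algorithm}

\paragraph{High-dimensional data.}
If $\eps\sqrt m>1$, we run the \emph{one-level version}, which has $J=0$, $\lambda_0=\ell$, $h=\eps$, and two nodes in~\eqref{eq:G}. This is a standard minibatch finite-difference method, and it uses only loss feedback.

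\section{Convergence results}

\subsection{Estimator Accuracy}

Although the finite-difference step shrinks with the level, so does the noise of $G_j$.

\begin{lemma}[Accuracy of the estimators]\label{lem:acc}
Let $(\ell,D)$ be admissible and $\eps\sqrt m\le1$. Then $\|\sum_jV_j(x,x)-\nabla PR(x)\|\le C\eps$, and
\begin{equation}\label{eq:accG}
\|\E G_j(x,y)-V_j(x,y)\|\le C2^{-j}\eps,\qquad \sd(G_j(x,y))\le C2^{-j}d/h .
\end{equation}
If $r=\|x'-x\|\le h_j$, then
\begin{equation}\label{eq:accD}
\|\E\Delta_j(x,x')-V_j(x',x')+V_j(x,x)\|\le C\eps r/h,\qquad \sd(\Delta_j(x,x'))\le Cdr/h^2 .
\end{equation}
\end{lemma}

\subsection{High-Probability Convergence}

\begin{theorem}[Upper bound]\label{thm:upper}
There is a constant $C_0$ such that, for all $d,m\ge1$, all $\eps\in(0,1)$ and every admissible pair, MPD with accuracy parameter $\eps/C_0$ returns an $\eps$-SP with probability at least $2/3$. It uses $O(\eps^{-2})$ iterations and $O(N_\beta(\eps))$ samples and evaluations of $\ell$ and $\nabla_x\ell$. The success probability can be raised to $1-\alpha$ at the cost of a factor $O(\log^2(2/\alpha))$ in samples.
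\end{theorem}

For $m\le\eps^{-2}$ the bound is $d^2m^{3/4}\eps^{-9/2}$ when $\beta=3$ and $d^2m\,\eps^{-4}$ when $\beta=4$. In general it is at most $d^2m^{3/2}\eps^{-3-3/(\beta-1)}$. The limiting exponent $3$ is that of optimal stochastic gradient methods for smooth losses without any performative effect~\cite{spider,arjevani23}.

\subsection{Sample complexity}

The dependence on $d$, $m$ and $\eps$ in~\eqref{eq:rate} is optimal up to a constant.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
For every $\eta>0$ there are $c,\eps_0>0$ with the following property. Let $\eps\le\eps_0$, $d\ge\eps^{-\eta}$ and $m\ge1$. There is a loss $\ell$ such that every method using at most $cN_\beta(\eps)$ samples fails to return an $\eps$-SP, with probability at least $0.9$, on some admissible pair $(\ell,D)$.
\end{theorem}

The next result shows that smoothness of the response alone does not produce the gain. The learner must use more of each sample than its loss function.

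\begin{theorem}[Lower bound for loss feedback]\label{thm:sep}
For every $\eta>0$ there are $c,\eps_0>0$ with the following property. Let $\eps\le\eps_0$ and $d,m\ge\eps^{-\eta}$. There is a loss $\ell$ such that every loss-feedback method using at most $cd^2\eps^{-6}$ samples fails to return an $\eps$-SP, with probability at least $0.9$, on some admissible pair $(\ell,D)$.
\end{theorem}

The one-level version of MPD attains $O(d^2\eps^{-6})$ for every $m$. Hence, for $d,m\ge\eps^{-\eta}$, restricting the learner to loss feedback multiplies the minimax sample complexity by
\[
\Theta\Bigl(\max\{1,\,1/(\eps\sqrt m)\}^{3(\beta-2)/(\beta-1)}\Bigr).
\]

\paragraph{Dimension dependence.}
The data dimension enters because two distributions on $\R^m$ can differ by one in the mean of a smooth loss, yet by only $O(m^{1-\beta/2}|\varphi|_\beta)$ in the mean of every $C^\beta$ statistic $\varphi$. A $\beta$-sensitive response can move mass between them quickly. Theorem~\ref{thm:lower} uses one such pair. Theorem~\ref{thm:sep} uses pairs at several scales, arranged so that the loss value does not reveal which scale is responding.

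\subsection{Nonsmooth losses}

Call $x$ a \emph{$(\delta,\eps)$-Goldstein stationary point} if the closed convex hull of the gradients of $PR$ at points within distance $\delta$ of $x$ contains a vector of norm at most $\eps$.

\begin{theorem}[Lipschitz losses]\label{thm:nonsmooth}
Replace Assumption~\ref{as:loss} by the condition that $\ell$ is $\Lambda$-Lipschitz in $(z,x)$, and omit the gradient condition from Assumption~\ref{as:mom}. For $\delta,\eps\in(0,1)$, a $(\delta,\eps)$-Goldstein stationary point can be found with probability at least $2/3$ from $\widetilde O(d^2m\,\delta^{-1}\eps^{-3-2/(\beta-1)})$ samples. Here $\widetilde O$ hides powers of $\log(2d/(\delta\eps))$.
\end{theorem}

The known bound, which does not use Assumption~\ref{as:sens}, is $O(d^2\delta^{-3}\eps^{-3})$~\cite{liu26}. Up to logarithms, ours is smaller when $\delta\sqrt m<\eps^{1/(\beta-1)}$. We do not claim that it is optimal.

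\section{Conclusion}

A known loss can nearly halve the accuracy exponent of model-free performative optimization. The gain comes from knowing how the loss depends on the data, and it disappears when the data dimension reaches $\eps^{-2}$.

The results have three limitations. First, they count samples: MPD has only $O(\eps^{-2})$ adaptive rounds, but within a round it assigns different decisions to different individuals. Second, MPD takes $\beta$ as an input, and discontinuous best responses need not satisfy Assumption~\ref{as:sens}. Third, the lower bounds do not cover fixed $d$, and Theorem~\ref{thm:sep} does not cover fixed $m$.

\appendix

\section{Background}

\subsection{Existing Response Models}\label{app:examples}

\begin{example}[Heterogeneous individual responses]
Let $z=Z(x,\omega)$, where the latent type $\omega$ has an arbitrary law and $\E\|Z(0,\omega)\|<\infty$. Suppose $\|Z(\cdot,\omega)\|_\beta\le M$ for all $\omega$. Differentiating $\E\varphi(Z(x,\omega))$ by the chain rule gives Assumption~\ref{as:sens}, with $\Lambda$ depending only on $M$ and $\beta$. This includes location families~\cite{miller}, as well as linear and $\tanh$ responses with bounded individual coefficients~\cite{du}.
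\end{example}

\begin{example}[A smooth response with a rough risk]
Let $d=m=1$ and $z=x+\omega$, with $\omega$ uniform on $\{-1,1\}$. Let $\ell$ be the Huber function of $z$ with threshold one. Assumption~\ref{as:sens} holds at every order, but $PR''$ jumps at $\pm2$.
\end{example}

\subsection{Relation to existing techniques}\label{app:sources}

The decomposition of the loss is of Littlewood--Paley type, and the allocation of samples across levels follows multilevel Monte Carlo~\cite{giles}. Payoff smoothing is also used to estimate sensitivities in known models~\cite{burgos}. Spherical probes come from~\cite{flaxman}, and higher-order bias cancellation from work such as~\cite{polyak,akhavan}. The recursive gradient estimate with normalized steps follows~\cite{spider,arjevani20}. Theorem~\ref{thm:nonsmooth} uses the online-to-nonconvex conversion of~\cite{cutkosky}, applied to a smoothed objective as in~\cite{kornowski,liu26}.

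The lower bounds use a chain in the style of~\cite{carmon}. They also use the $d^2$ cost of learning a direction from noisy values, familiar from~\cite{shamir}. Lower bounds for exact oracles in fixed dimension appear in~\cite{zhou,ou}, and the construction in~\cite{ou} also nests hard instances. Our test loss is a finite-dimensional counterpart of the obstruction to smooth approximation in Hilbert space found by Nemirovskii and Semenov~\cite{nemirovskii}.

\section{Estimator Construction}

For a function $\psi$ on $\R^m$, write $\psi^\tau(z)=\E\psi(z+\tau g)$. If $\psi$ is $M$-Lipschitz, then $\psi^\tau$ is smooth and
\begin{equation}\label{eq:gauss}
|\psi^\tau|_k\le CM\tau^{1-k}\qquad(1\le k\le\beta).
\end{equation}
Indeed, for a unit vector $e$, Gaussian integration by parts gives $\partial_e^k\psi^\tau(z)=\tau^{1-k}\E[\partial_e\psi(z+\tau g)\mathrm{He}_{k-1}(e^\top g)]$, where $\mathrm{He}_{k-1}$ is a Hermite polynomial. Polarization handles mixed directions. Smoothing and seminorms of losses always refer to the variable $z$.

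\begin{lemma}[Regularity of the risk]\label{lem:reg}
Let $R^\tau$ be the decoupled risk of $\ell^\tau$. Then $R$ has a $C$-Lipschitz gradient, $\|\nabla_yR\|\le C$, and $\|\nabla R-\nabla R^\tau\|\le C\tau\sqrt m$.
\end{lemma}

\begin{proof}
We have $\nabla_xR^\tau(x,y)=\E_{D(y)}\nabla_x\ell^\tau(z;x)$, which is $\Lambda$-Lipschitz in $x$. It is $\Lambda^2$-Lipschitz in $y$, by Assumption~\ref{as:sens} with $k=1$ applied to $e^\top\nabla_x\ell^\tau(\cdot;x)$.

Applied to $\ell^\tau(\cdot;x)$ with $k=1,2$, the assumption shows that $\nabla_yR^\tau$ is bounded by $\Lambda^2$ and is $\Lambda^2$-Lipschitz in $y$. Applied to $\ell^\tau(\cdot;x')-\ell^\tau(\cdot;x)$ with $k=1$, it shows that $\nabla_yR^\tau$ is $\Lambda^2$-Lipschitz in $x$.

Since $\|\nabla\ell^\tau-\nabla\ell^{\tau'}\|\le\Lambda|\tau-\tau'|\sqrt m$, we likewise get $\|\nabla R^\tau-\nabla R^{\tau'}\|\le C|\tau-\tau'|\sqrt m$. Finally, $R^{\tau'}\to R$ uniformly as $\tau'\to0$, and the claims follow.
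\end{proof}

\begin{lemma}[Size and smoothness of the levels]\label{lem:levels}
For all $x,y,j$, all unit vectors $e$, all $1\le k\le\beta$, and $z\sim D(y)$,
\begin{gather}
\sd(\lambda_j(z,g;x))\le C4^{-j},\qquad |\ell_j(\cdot;x)|_1\le C2^{-j},\qquad \|\ell_j(\cdot;x)\|_\beta\le C\tau_j^{2-\beta},\label{eq:lev1}\\
\sd(\nabla_x\lambda_j(z,g;x))\le C2^{-j},\qquad \|e^\top\nabla_x\ell_j(\cdot;x)\|_k\le C\tau_j^{1-k}.\label{eq:lev2}
\end{gather}
\end{lemma}

\begin{proof}
The linear Taylor terms cancel in $\tilde\ell_\tau$, so $|\tilde\ell_\tau-\ell|\le\Lambda\tau^2\|g\|^2/2$. Also $\|\nabla\tilde\ell_\tau-\nabla\ell\|\le\Lambda\tau\|g\|$. At $\tau=\tau_j$ these bounds have $L^2$ norms at most $C4^{-j}$ and $C2^{-j}$. For $j\ge1$, this gives the two standard deviations and the bound on $|\ell_j|_1$. For $j=0$, add the bounds on $\ell$ itself from Assumptions~\ref{as:loss} and~\ref{as:mom}. The remaining claims follow from $\tau_j\le1$ and~\eqref{eq:gauss}, applied to directional derivatives of $\ell$.
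\end{proof}

\begin{lemma}[One probe]\label{lem:probe}
Let $\lambda(z,g)$ have standard deviation at most $a$ under every $D(y)$, and let $\varphi=\E_g\lambda$ be $C^\beta$. For $s>0$ and $z_i\sim D(y+isu)$, put $\Gamma=(d/s)\sum_iL_i'(0)\lambda(z_i,g)u$. Then
\[
\|\E\Gamma-\nabla D_\varphi(y)\|\le Cs^{\beta-1}\|\varphi\|_\beta,\qquad
(\E\|\Gamma\|^2)^{1/2}\le Cd\,(a/s+|\varphi|_1).
\]
\end{lemma}

\begin{proof}
Lagrange interpolation gives $\sum_iL_i'(0)\,i^k=\mathbf 1\{k=1\}$ for $0\le k<\beta$. Let $b$ be uniform in the unit ball. By the divergence theorem,
\[
\E\Gamma=\sum_iL_i'(0)\,i\;\E\nabla D_\varphi(y+isb).
\]
Expand $\nabla D_\varphi$ at $y$ to order $\beta-2$. The constant term has total weight one, and the other terms cancel. The remainder is at most $Cs^{\beta-1}|D_\varphi|_\beta$, which proves the first bound.

Since $\sum_iL_i'(0)=0$, we may subtract $D_\varphi(y)$ from each $\lambda(z_i,g)$. Each difference has $L^2$ norm at most $a+is|D_\varphi|_1$, which proves the second bound.
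\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:acc}]
The first claim follows from Lemma~\ref{lem:reg}, since $\sum_jR_j=R^{\tau_J}$ and $\tau_J\sqrt m\le\eps$.

The first term of~\eqref{eq:G} is unbiased for $\nabla_xR_j$ and has standard deviation at most $C2^{-j}$. By Lemma~\ref{lem:probe}, \eqref{eq:lev1} and~\eqref{eq:id}, the second term estimates $\nabla_yR_j$ with bias at most $Ch_j^{\beta-1}\tau_j^{2-\beta}=C2^{-j}\eps$. Its $L^2$ norm is at most $Cd(4^{-j}/h_j+2^{-j})\le C2^{-j}d/h$. This proves~\eqref{eq:accG}.

\emph{The bracket in~\eqref{eq:Delta}} estimates $V_j(x',x)-V_j(x,x)$. Its direct part is unbiased and has norm at most $2\Lambda r$. The rest is the probe of $\lambda=\lambda_j(\cdot;x')-\lambda_j(\cdot;x)$. Integrating~\eqref{eq:lev2} from $x$ to $x'$ gives $a\le Cr2^{-j}$ and $\|\varphi\|_k\le Cr\tau_j^{1-k}$. So this probe has bias at most
\[
Cr\tau_j^{1-\beta}h_j^{\beta-1}=C\eps r/\tau_0\le C\eps r/h,
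\]
and $L^2$ norm at most $Cdr/h\le Cdr/h^2$.

\emph{The sum in~\eqref{eq:Delta}} estimates $f(t)-f(0)$, where $t=r/h_j\le1$ and $f(s)=V_j(x',x+sh_je)$. Apply Assumption~\ref{as:sens} with order $\beta$ to $\ell_j$, and with order $\beta-1$ to the directional $x$-derivatives of $\ell_j$. By Lemma~\ref{lem:levels},
\[
|f|_{\beta-1}\le C\tau_j^{2-\beta}h_j^{\beta-1}=C2^{-j}\eps .
\]
The weights $c_i=L_i(t)-L_i(0)$ satisfy $|c_i|\le Ct$, and $\sum_ic_iP(i)=P(t)-P(0)$ for every polynomial $P$ of degree below $\beta$. Take $P$ to be the Taylor polynomial of $f$ at zero of degree $\beta-2$. Then
\[
\Bigl\|\sum_ic_if(i)-f(t)+f(0)\Bigr\|\le C2^{-j}\eps\,(t+t^{\beta-1})\le C\eps r/h .
\]
By~\eqref{eq:accG}, replacing each $f(i)$ by its estimate adds bias at most $Ct2^{-j}\eps=C\eps r/h$. The standard deviation is at most $Ct2^{-j}d/h=Cdr/h^2$. Adding the two parts proves~\eqref{eq:accD}.
\end{proof}

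\section{Proofs for Convergence}

\subsection{Proof of Theorem~\ref{thm:upper}}

We show that MPD with parameter $\eps$ satisfies $\E\|\nabla PR(\hat x)\|\le C\eps$. Markov's inequality and rescaling $\eps$ then give the first claim.

\paragraph{Estimation error.}
Let $\eps\sqrt m\le1$. The error $v_{t,j}-V_j(x_t,x_t)$ is the error of the last refresh plus the errors of at most $q_j-1\le h_j/\eps$ increments. Increments occur only if $\eps<h_j$, so~\eqref{eq:accD} applies with $r=\eps$.

The conditional biases add up to at most $C2^{-j}\eps+C(h_j/\eps)\eps^2/h\le C2^{-j}\eps$. The centered errors are martingale differences, with total variance at most
\[
\frac{C4^{-j}d^2}{h^2q_jb_j}+\frac{h_j}{\eps}\cdot\frac{Cd^2\eps^2}{h^4b_j}
\le\frac{C2^{-j}d^2\eps}{h^3b_j}\le C2^{-j/2}\eps^2 .
\]
Thus $\E\|v_{t,j}-V_j(x_t,x_t)\|\le C2^{-j/4}\eps$. Summing over $j$ gives
\begin{equation}\label{eq:track}
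\E\|v_t-\nabla PR(x_t)\|\le C\eps .
\end{equation}

In the one-level version, $q_0=1$ and $b_0=\lceil d^2\eps^{-4}\rceil$. With two nodes, the proof of Lemma~\ref{lem:probe} uses only the variance bound and the fact that $\nabla_yR$ is bounded and Lipschitz. So $G_0$ has bias at most $C\eps$ and standard deviation at most $Cd/\eps$. Hence~\eqref{eq:track} holds for this version, whatever the value of $m$.

\paragraph{Descent.}
By Lemma~\ref{lem:reg}, $\nabla PR$ is $C$-Lipschitz. Therefore
\[
PR(x_{t+1})\le PR(x_t)-\eps\|\nabla PR(x_t)\|+2\eps\|v_t-\nabla PR(x_t)\|+C\eps^2 .
\]
Summing and using~\eqref{eq:track} gives $\E\|\nabla PR(\hat x)\|\le\Lambda/(K\eps)+C\eps\le C\eps$.

\paragraph{Cost.}
Since $q_j\le K$, level $j$ uses at most $3Kb_j$ copies of the estimators. Each copy takes at most $\beta+\beta^2$ samples. The total is at most
\[
C\eps^{-2}\bigl(d^2/(\eps h^3)+J+1\bigr)\le Cd^2(\eps h)^{-3}=CN_\beta(\eps).
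\]

\paragraph{Confidence.}
Perform $O(\log(2/\alpha))$ independent runs. With probability $1-\alpha/2$, some output has gradient norm at most $C\eps$. At each output, take the median of the norms of $O(\log(2/\alpha))$ independent estimates formed like $v_0$. By~\eqref{eq:track}, Markov's inequality and Hoeffding's inequality, all these medians are within $C\eps$ of the true gradient norms with probability $1-\alpha/2$. Return the output with the smallest median, and rescale $\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:nonsmooth}}

\paragraph{The estimator.}
Keep $\tau_j$ and $\lambda_j$, but take $J=\lceil\log_2(d/(\delta\eps))\rceil$ and $h_j=\tau_j(\eps/(J+1))^{1/(\beta-1)}$. Now $|\tilde\ell_\tau-\ell|\le\Lambda\tau\|g\|$, so $\sd(\lambda_j)\le C2^{-j}$. By~\eqref{eq:gauss}, $\|\ell_j\|_k\le C\tau_j^{1-k}$. Every $R^\tau$ is $C$-Lipschitz by Assumption~\ref{as:sens}, and hence so is $R$.

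By the theorems of Rademacher and Fubini, for almost every $x$ the loss is differentiable at $(z,x)$ for almost every $z$. Fix such an $x$. Since $z\pm\tau g$ has a density, $\nabla_x\lambda_j$ exists almost surely, is bounded by $2\Lambda$, and has mean $\nabla_xR_j$. Moreover, $\nabla_yR_j$ is jointly continuous, because $|\ell_j(\cdot;x')-\ell_j(\cdot;x)|_1\le C\|x'-x\|/\tau_j$. So $R_j$ is differentiable at $(x,x)$.

By Lemma~\ref{lem:probe}, $\sum_jG_j(x,x)$ therefore estimates the gradient of $x\mapsto R^{\tau_J}(x,x)$ with bias at most $C\eps$. Its $L^2$ norm is at most
\[
\sigma:=C(J+1)\,d\sqrt m\,\bigl((J+1)/\eps\bigr)^{1/(\beta-1)} .
\]

Let $f(x)=\E\,PR(x+\delta b/2)$, with $b$ uniform in the unit ball. Then $f(0)-\inf f\le C$, and
\[
\nabla f(x)=\E\nabla PR(x+\delta b/2)=(2d/\delta)\,\E[PR(x+\delta u/2)\,u].
\]
By the last formula, replacing $R$ by $R^{\tau_J}$ changes $\nabla f$ by at most $Cd2^{-J}/\delta\le C\eps$. So our estimator, evaluated at $x+\delta b/2$, has bias at most $C\eps$ for $\nabla f(x)$.

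\paragraph{The conversion.}
Run $\lceil1/(\delta\eps)\rceil$ consecutive blocks of $M=\lceil\sigma^2/\eps^2\rceil$ steps, and let $r=\delta/(2M)$. Within a block, start with $a_1=0$ and set $x_t=x_{t-1}+a_t$. Obtain an estimate $v_t$ of $\nabla f(y_t)$ at a uniform point $y_t$ of the segment $[x_{t-1},x_t]$. Let $a_{t+1}$ be the projection of $a_t-rv_t/(\sigma\sqrt M)$ onto the ball of radius $r$.

The regret bound for projected online gradient descent gives $\E\sum_tv_t^\top a_t\le-r\,\E\|\sum_tv_t\|+r\sigma\sqrt M$. Hence
\[
\E[f(x_M)-f(x_0)]=\E\sum_t\nabla f(y_t)^\top a_t
\le-r\,\E\Bigl\|\sum_t\nabla f(y_t)\Bigr\|+2r\sigma\sqrt M+C\eps rM .
\]
Summing over blocks shows that a uniformly chosen block has $\E\|M^{-1}\sum_t\nabla f(y_t)\|\le C\eps$. This vector is an average of gradients of $PR$ within distance $\delta$ of the first point of the block. Return that point, apply Markov's inequality, and rescale $\eps$. The cost is $O((J+1)M/(\delta\eps))$ samples. \qed

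\section{Proofs of the Lower Bounds}

We first construct a random function whose stationary points are hard to find from noisy values. The function must also be a sum of components at separate scales, each with a small range. This second property lets us realize it through a $\beta$-sensitive response in Theorem~\ref{thm:sep}.

Fix a depth $l\ge1$, an even integer $n\ge2$ and a dimension $d_0\ge2n$. Put $T=n^l$ and $\rho_j=n^{(j-1)/2}$. Constants in this appendix depend on $l$ and $\beta$, but not on $n$ or $d_0$.

\subsection{Nested hard functions}

Fix the following smooth, nonnegative, nondecreasing functions on $\R$, each with compactly supported derivative:
\begin{itemize}
\item $\Theta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and $\Psi(t)=\Theta(t-3)$;
\item $\Phi$, equal to $0$ on $(-\infty,1]$, with $\Phi'\ge1$ on $[2,4]$;
\item $A$, with $A'=10$ on $[-2,2]$.
\end{itemize}
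Constants $r_0,M_1,r_1,\dots,M_l,r_l\ge1$ will be chosen in this order. For $w\in\R^{d_0}$, let $\chi_j(w)=1-\Theta(\|w\|^2/(r_j^2n^j)-1)$. This equals one for $\|w\|\le r_j\rho_{j+1}$ and zero for $\|w\|\ge2r_j\rho_{j+1}$.

A \emph{lock} of depth $j$ is a random pair $(H,B)$ of functions on $\R^{(j+1)d_0}$. The function $H$ is a reward, and $B=1$ signals that the lock is open. A lock of depth zero has a \emph{key} $\theta\sim\mathcal N(0,I/d_0)$, and
\[
H(w)=\chi_0(w)A(\theta^\top w),\qquad B(w)=\chi_0(w)\Theta(\theta^\top w-1).
\]
A lock of depth $j\ge1$ has $n$ independent children $(H_k,B_k)$ of depth $j-1$. It also has an independent, uniformly distributed $d_0\times n$ matrix $U$ with orthonormal columns. Write $x=(x',w)$ with $w\in\R^{d_0}$, and let $y=U^\top w/\rho_j$. With the convention $\Psi(y_0)=1$, define
\begin{align}
W_k(y)&=\bigl(1-\Theta(y_k-2)\bigr)\bigl(1-\Theta(S_k)\bigr),\qquad S_k=\sum_{1\le i<k}(1-\Psi(y_i))^2,\notag\\
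H(x)&=\chi_j(w)\Bigl[M_j\rho_j^2\sum_{k=1}^n\Psi(y_{k-1})\Phi(y_k)+\sum_{k=1}^nW_k(y)\bigl(H_k(x')+\rho_j^2A(y_k)B_k(x')\bigr)\Bigr],\label{eq:H}\\
B(x)&=\chi_j(w)\,\Theta\Bigl(\frac2n\sum_{k=1}^n\Psi(y_k)-1\Bigr).\notag
\end{align}
The $k$th column of $U$ thus becomes visible near $y_k=0$ only after the $k$th child starts to open. Call a lock \emph{good} if all its keys have norm in $[1/2,2]$.

We record the facts about $W_k$ that we need.
\begin{itemize}
\item $W_k$ and its derivatives vanish unless $y_k<3$ and $y_i>3$ for all $i<k$. At any point, at most one $k$ meets this condition.
\item $W_k$ is nondecreasing in $y_i$ for $i<k$ and does not depend on $y_i$ for $i>k$.
\item The derivatives of $W_k$ in $y$, up to order $\beta$, are bounded by $C$. Indeed, only the region $S_k\le1$ matters. There $\|\nabla S_k\|\le C\sqrt{S_k}\le C$, and the higher derivatives of $S_k$ are diagonal tensors with bounded entries.
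\end{itemize}
By induction, $0\le H\le Cn^j$ and $0\le B\le1$, where $C$ depends on $M_1,\dots,M_j$ and not on later constants.

\begin{lemma}[No stationary point before opening]\label{lem:grad}
The constants can be chosen so that every good lock of depth $j\le l$ satisfies
\[
\|x-\kappa\nabla H(x)-\mu\nabla B(x)\|\ge1
\]
whenever $B(x)<1$, $\kappa\in[1,2]$ and $0\le\mu\le2|A|_0n^j$.
\end{lemma}

\begin{proof}
Denote the vector by $v$. Differentiating the definitions gives $\|\nabla_wH\|\le C\rho_{j+1}$ and $\|\nabla_wB\|\le C/\rho_{j+1}$, with $C$ independent of $r_j\ge1$. Since $n^j=\rho_{j+1}^2$, a large enough $r_j$ ensures $\|v\|\ge1$ whenever $\|w\|\ge r_j\rho_{j+1}$. We may therefore assume that $\chi_j=1$ near $w$.

For $j=0$, the condition $B<1$ gives $t:=\theta^\top w<2$. The component of $v$ along $\theta/\|\theta\|$ is at most $t/\|\theta\|-A'(t)\|\theta\|$. This is at most $-1$, both for $t\le-2$ and for $|t|\le2$.

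For $j\ge1$, the condition $B<1$ implies that some $y_k<4$. Take the first such $k$. The component of $v$ along the $k$th column of $U$ is
\[
v^{(k)}=\rho_jy_k-(\kappa\,\partial_{y_k}H+\mu\,\partial_{y_k}B)/\rho_j .
\]
Here $\partial_{y_k}B\ge0$, $\Psi(y_{k-1})=1$ and $S_k=0$. Discarding nonnegative terms gives
\[
\partial_{y_k}H\ge M_j\rho_j^2\Phi'(y_k)-\Theta'(y_k-2)\bigl(H_k+\rho_j^2A(y_k)B_k\bigr)+W_k\,\rho_j^2A'(y_k)B_k .
\]
There are three cases.
\begin{itemize}
\item If $y_k\ge2$, the subtracted term is at most $C\rho_j^2$, with $C$ independent of $M_j$. Taking $M_j=C+5$ gives $v^{(k)}\le-\rho_j$.
\item If $y_k<2$ and $B_k(x')=1$, then $W_k=1$ and $v^{(k)}\le\rho_j(y_k-A'(y_k))\le-2\rho_j$.
\item If $y_k<2$ and $B_k(x')<1$, the $x'$-component of $v$ is $x'-\kappa\nabla H_k-\kappa n^{j-1}A(y_k)\nabla B_k$. Its norm is at least one by induction.\qedhere
\end{itemize}
\end{proof}

Write $g\in\mathcal S(\rho)$ if $g$ is smooth and
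\[
|g|_0\le C,\qquad |g|_1\le\frac C{\sqrt n\,\rho},\qquad |g|_k\le\frac C{n\rho^k}\quad(2\le k\le\beta).
\]
Up to a change of $C$, this class is closed under sums, products and composition with a fixed smooth function. This follows from the Leibniz and chain rules, since each differentiated factor contributes at least $n^{-1/2}$. The class contains $\mathcal S(\rho')$ for $\rho'\ge\rho$. It also contains every smooth $g$ with $|g|_k\le C(\sqrt n\rho)^{-k}$ for $0\le k\le\beta$.

\begin{lemma}[Decomposition by scale]\label{lem:scales}
A good lock of depth $j\ge1$ satisfies $B\in\mathcal S(\rho_j)$ and $H=\sum_{i=1}^jn^ig_i$ with $g_i\in\mathcal S(\rho_i)$. In particular, at depth $l$,
\begin{equation}\label{eq:Hder}
|H|_0\le CT,\qquad |H|_1\le C\sqrt T,\qquad |H|_k\le C\quad(2\le k\le\beta).
\end{equation}
\end{lemma}

\begin{proof}
As functions of $y$, the sums $\sum_k\Psi(y_k)$ and $\sum_k\Psi(y_{k-1})\Phi(y_k)$ are bounded by $Cn$ and have gradients bounded by $C\sqrt n$. Each coordinate occurs in at most two terms. So their derivatives of order $q\ge2$ along a unit vector $e$ are at most $C\sum_k|e_k|^q\le C$. After division by $n$, both sums belong to $\mathcal S(\rho_j)$ as functions of $w$. So does $\chi_j$. This handles $B$ and the first sum in~\eqref{eq:H}.

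In the second sum, only one term contributes at any point. If $j=1$, this sum and its derivatives are bounded, so it belongs to $n\,\mathcal S(1)$. If $j\ge2$, then $W_k$ and $A(y_k)$ belong to $\mathcal S(\rho_{j-1})$, because $\rho_j=\sqrt n\rho_{j-1}$. Multiplication by them or by $\chi_j$ therefore preserves $\mathcal S(\rho_i)$ for $i<j$. By induction, $H_k$ has the required decomposition and $\rho_j^2B_k\in n^{j-1}\mathcal S(\rho_{j-1})$. This completes the induction, and~\eqref{eq:Hder} follows by summing over $i$.
\end{proof}

\subsection{The cost of opening a lock}

\begin{lemma}\label{lem:hard}
Let $d_0\ge Cn\log(d_0T)$ and $\sigma\ge T$. Suppose an algorithm makes at most $cd_0^2T^3$ queries to a random lock of depth $l$. A query $x$ returns $H(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Then, with probability at least $0.9$, the lock is good and the output $\hat x$ has $B(\hat x)=0$.
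\end{lemma}

\begin{proof}
\emph{Stages.} View the lock as a tree. List the leaves $(k_l,\dots,k_1)$ with all $k_j\le n/2$ in lexicographic order. Assign to each a stage of $Q=\lfloor c_1d_0^2T^2\rfloor$ consecutive queries, with $c_1$ chosen below. Count the output as a final query. For small $c$, the $T/2^l$ stages cover all queries.

Fix a stage and the path to its leaf. At the node of depth $j$ on this path, call the first $k_j-1$ columns and the first $k_j-1$ subtrees \emph{revealed}. The revealed data include the revealed data and keys of all earlier stages. Let $\theta$ be the key of the current leaf. Write a query as $x=(w_0,\dots,w_l)$, and call it \emph{quiet} if both conditions below hold.
\begin{itemize}
\item[(a)] For each $j\ge1$, either $\|w_j\|>2r_j\rho_{j+1}$, or the node of depth $j$ on the path has $|y_i|\le1$ for all $i\ge k_j$.
\item[(b)] Either $\|w_0\|>2r_0$ or $|\theta^\top w_0|\le1$.
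\end{itemize}
At a quiet query, $B=0$ at every node of the path. For $j\ge1$, this is because $\chi_j=0$ or $\sum_i\Psi(y_i)<n/2$.

\emph{An ideal oracle.} Define $H^\circ$ recursively along the path. At the leaf, let $H^\circ=\chi_0(w_0)(A(0)+10\,\theta^\top w_0)$. At depth $j$, use~\eqref{eq:H} with $y_i$ replaced by $0$ for $i\ge k_j$, and with $(H_{k_j},B_{k_j})$ replaced by $(H^\circ_{k_j},0)$.

Both $\Phi$ and $\Psi$ vanish on $[-1,1]$. When $|y_{k_j}|\le1$, the weight $W_{k_j}$ does not depend on $y_{k_j}$, and $W_i=0$ for $i>k_j$. Hence $H^\circ=H$ at quiet queries. Moreover, for every $x$,
\[
H^\circ(x)=a(x)+\theta^\top b(x),\qquad \|b(x)\|\le20r_0,
\]
where $a$ and $b$ depend only on revealed data.

Run the algorithm with the current $H^\circ$ in each stage, using the same seed and noise as the real run. If all queries of this ideal run are quiet, the two runs coincide and $B(\hat x)=0$. It remains to bound the probability that a given query of the ideal run is not quiet. Condition on the revealed data, the seed and the previous answers. This fixes the query.

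\emph{Condition (a).} Each unrevealed column on the path is conditionally uniform on the unit sphere of a subspace of dimension at least $d_0/2$. If $\|w_j\|\le2r_j\sqrt n\rho_j$, concentration on the sphere gives $\mathbb P(|y_i|>1)\le2e^{-cd_0/n}$. So (a) fails with probability at most $2ln\,e^{-cd_0/n}$.

\emph{Condition (b).} Within the stage, the answers follow a linear Gaussian model in $\theta$. The conditional law of $\theta$ is therefore $\mathcal N(\bar\theta,\Sigma)$, where $\Sigma^{-1}=d_0I+\sigma^{-2}\sum bb^\top$ and the sum is over the earlier queries of the stage. Put $\zeta=(12r_0)^{-2}$. Using $(d_0+t)^{-1}\ge d_0^{-1}-td_0^{-2}$, we obtain for small $c_1$ that
\[
\Sigma\preceq I/d_0,\qquad \operatorname{tr}\Sigma\ge1-\frac{Q(20r_0)^2}{\sigma^2d_0^2}\ge1-\zeta .
\]
By Gaussian concentration and the Poincar\'e inequality, for $d_0\ge4/\zeta^2$ the norm of a Gaussian vector with covariance at most $I/d_0$ is within $\zeta$ of its root mean square, except with probability $2e^{-\zeta^2d_0/8}$. Apply this to the prior law of $\theta$ and to its conditional law. Outside an event of unconditional probability $4e^{-cd_0}$,
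\[
\|\bar\theta\|^2+\operatorname{tr}\Sigma\le(1+2\zeta)^2,\qquad\text{so}\qquad\|\bar\theta\|\le3\sqrt\zeta=\frac1{4r_0}.
\]
If $\|w_0\|\le2r_0$, then also $|(\theta-\bar\theta)^\top w_0|\le1/2$, except with probability $2e^{-cd_0}$. So (b) fails with probability at most $6e^{-cd_0}$.

Finally, each of the $T$ keys has norm outside $[1/2,2]$ with probability at most $2e^{-cd_0}$. A union bound over the keys and the at most $d_0^2T^3$ queries proves the lemma.
\end{proof}

\subsection{From locks to performative problems}

Take $l=\lceil4/\eta\rceil$ and $d_0=\lfloor d/(l+1)\rfloor$. Extend $H$ and $B$ to $\R^d$ by ignoring the unused coordinates. Below we always have $T\le\eps^{-2}$, so $n\le\eps^{-\eta/2}\le\sqrt d$ and $T\le d^{2/\eta}$. The dimension condition of Lemma~\ref{lem:hard} then holds for small $\eps$.

Let $F$ be the standard normal distribution function. Let $\gamma\in(0,1)$ be a small constant, with $\gamma|H|_0\le T$ in particular. For a length $s>0$ to be chosen, set
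\[
p(x)=F\bigl(-\gamma H(x/s)/T\bigr),\qquad \bar\eps=\frac{2l\eps}{\gamma^2F'(1)}\ge\eps .
\]
Both constructions use a loss of the form
\begin{equation}\label{eq:hardloss}
\ell(z;x)=\gamma Y(z)+\frac{\gamma^2\omega F'(1)}{2Ts^2}\|x\|^2,
\end{equation}
where $\omega\in[1/l,1]$ and the function $Y$ do not depend on the lock.

\begin{lemma}[Reduction]\label{lem:red}
Suppose $Ts\le1/\bar\eps$ and $Ts^2\ge1$. Suppose each good lock defines a response $D$ such that $\E_{D(x)}Y-\omega p(x)$ is constant in $x$. Suppose also that the feedback of a method at $x$ can be generated from a $\mathrm{Bernoulli}(p(x))$ variable without knowledge of the lock. If the method uses at most $cd^2T^3$ samples, then for some good lock it fails to return an $\eps$-SP with probability at least $0.9$.
\end{lemma}

\begin{proof}
A noisy value of $H(x/s)$ with $\sigma=T/\gamma$ is negative with probability $p(x)$. So the method can be simulated in the model of Lemma~\ref{lem:hard}. Averaging over locks, some good lock has $B(\hat x/s)=0$ with probability at least $0.9$. Direct differentiation gives
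\[
\nabla PR(x)=\frac{\gamma^2\omega F'(1)}{Ts}\bigl(x/s-\kappa\,(\nabla H)(x/s)\bigr),\qquad
\kappa=\frac{F'(\gamma H(x/s)/T)}{F'(1)}\in[1,2].
\]
By Lemma~\ref{lem:grad} with $\mu=0$, this has norm at least $2\eps$ whenever $B(x/s)=0$.
\end{proof}

In both constructions, $|Y|_1,|Y|_2\le C$ and $Y\in[0,1]$ on a finite set that supports every $D(x)$. Since $Ts^2\ge1$, Assumptions~\ref{as:loss} and~\ref{as:mom} then hold for small $\gamma$. To verify Assumption~\ref{as:sens}, we use the following pair of populations.

\begin{lemma}[Two nearly indistinguishable populations]\label{lem:pair}
For an integer $q\ge1$ and $\tau>0$, let $Y_\tau(z)=\tau^2\sum_{i=1}^q\sin^2(\pi z_i/(2\tau))$ on $\R^q$. Then $|Y_\tau|_1\le C\tau\sqrt q$ and $|Y_\tau|_2\le C$. There are finitely supported laws $P_0,P_1$ such that $Y_\tau=0$ under $P_0$, $Y_\tau=q\tau^2$ under $P_1$, and
\[
|\E_{P_1}\varphi-\E_{P_0}\varphi|\le C\tau\sqrt q\,|\varphi|_1,\qquad
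|\E_{P_1}\varphi-\E_{P_0}\varphi|\le Cq\tau^k|\varphi|_k\quad(2\le k\le\beta).
\]
\end{lemma}

\begin{proof}
The derivative bounds are immediate. Let $\nu_0$ and $\nu_1$ be the $\mathrm{Binomial}(\beta,1/2)$ law conditioned on being even and odd, respectively. Their moments agree up to order $\beta-1$, because $\sum_i(-1)^i\binom\beta ii^k=0$ for $k<\beta$. Let $P_b$ be $\nu_b^{\otimes q}$ scaled by $\tau$. This gives the stated values of $Y_\tau$.

Both laws live in a set of diameter $\beta\tau\sqrt q$, which gives the first inequality. For the second, use Lindeberg's argument and replace one coordinate at a time. In a Taylor expansion in that coordinate, the terms of degree below $k$ have equal means. Each replacement therefore changes the expectation by at most $2(\beta\tau)^k|\varphi|_k/k!$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Set
\[
q=\min\{m,\lfloor\bar\eps^{-2}\rfloor\},\qquad \tau=q^{-1/2},\qquad s_*=(\bar\eps\,\tau^{\beta-2})^{1/(\beta-1)}\in[\bar\eps,\tau].
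\]
Let $n$ be the largest even integer with $n^l\le1/(\bar\eps s_*)$. For small $\eps$, we have $T\ge2^{-l}/(\bar\eps s_*)$. Put $s=1/(\bar\eps T)\ge s_*$. Then
\begin{equation}\label{eq:Ts}
Ts^k\ge s_*^{k-1}/\bar\eps=\tau^{\beta-2}s_*^{k-\beta}\ge\tau^{k-2}\qquad(2\le k\le\beta).
\end{equation}
In particular, $Ts^2\ge1$.

Apply Lemma~\ref{lem:pair} to the first $q$ data coordinates, and set the others to zero. Take $Y=Y_\tau$, $\omega=1$, and
\[
D(x)=(1-p(x))P_0+p(x)P_1 .
\]
Then $\E_{D(x)}Y=p(x)$. The entire sample can be generated from a $\mathrm{Bernoulli}(p(x))$ variable.

By~\eqref{eq:Hder}, the chain rule and~\eqref{eq:Ts},
\[
|p|_1\le\frac{C\gamma}{\sqrt T s}\le C\gamma,\qquad |p|_k\le\frac{C\gamma}{Ts^k}\le C\gamma\tau^{2-k}\quad(2\le k\le\beta).
\]
Since $D_\varphi=\E_{P_0}\varphi+p\,(\E_{P_1}\varphi-\E_{P_0}\varphi)$ and $q\tau^2=1$, Lemma~\ref{lem:pair} gives $|D_\varphi|_k\le C\gamma|\varphi|_k$ for $1\le k\le\beta$. So the pair is admissible for small $\gamma$. Lemma~\ref{lem:red} gives a lower bound of order $d^2T^3$, which is at least a constant times $d^2(\bar\eps s_*)^{-3}\ge cN_\beta(\eps)$. \qed

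\subsection{Proof of Theorem~\ref{thm:sep}}

Let $n$ be the largest even integer with $n^l\le\bar\eps^{-2}$, and put $s=T^{-1/2}$. Then $Ts^2=1$, $Ts\le1/\bar\eps$ and $T\ge c\eps^{-2}$. For $1\le i\le l$, set
\[
\tau_i=s\rho_i,\qquad a_i=n\tau_i^2=n^{i-l},\qquad Z=\sum_{i=1}^la_i\in[1,l].
\]

\paragraph{Splitting the probability by scale.}
Lemma~\ref{lem:scales} gives $H/T=\sum_ia_ig_i$ with $g_i\in\mathcal S(\rho_i)$. Define
\[
\tilde g_i=-g_i\int_0^1F'\Bigl(-\gamma ta_ig_i-\gamma\sum_{i'>i}a_{i'}g_{i'}\Bigr)\,dt .
\]
The closure properties of $\mathcal S$ give $\tilde g_i\in\mathcal S(\rho_i)$, with a constant independent of $\gamma$. By telescoping, $p(x)=\frac12+\gamma\sum_ia_i\tilde g_i(x/s)$.

Let $p_i(x)=\frac12+\gamma Z\tilde g_i(x/s)$. For small $\gamma$ this lies in $[0,1]$, and
\begin{equation}\label{eq:pi}
\sum_ia_ip_i=Zp,\qquad |p_i|_1\le\frac{C\gamma}{\sqrt n\,\tau_i},\qquad |p_i|_k\le\frac{C\gamma}{n\tau_i^k}\quad(2\le k\le\beta).
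\end{equation}

\paragraph{The population.}
Use $l$ blocks $z^{(1)},\dots,z^{(l)}\in\R^n$ and one scalar coordinate $z^{(0)}$. These fit in $\R^m$ for small $\eps$, since $n\le\eps^{-\eta/2}$ and $m\ge\eps^{-\eta}$. Let $P_0^{(i)},P_1^{(i)}$ be the laws of Lemma~\ref{lem:pair} with $q=n$ and $\tau=\tau_i$. A sample from $D(x)$ is drawn as follows.
\begin{enumerate}
\item Choose $i$ uniformly from $\{1,\dots,l\}$ and draw $b\sim\mathrm{Bernoulli}(p_i(x))$.
\item Draw $z^{(i)}\sim P_b^{(i)}$, and set the other blocks and any unused coordinates to zero.
\item Given $i$, draw $z^{(0)}$ independently and uniformly from $\{0,a_i,\dots,1-a_i\}$. This is possible because $1/a_i$ is an integer.
\end{enumerate}
Take $Y(z)=z^{(0)}+\sum_iY_{\tau_i}(z^{(i)})$. It satisfies $|Y|_1,|Y|_2\le C$.

Condition on $i$ and $z^{(0)}$, and combine Lemma~\ref{lem:pair} with~\eqref{eq:pi}. This gives $|D_\varphi|_k\le C\gamma|\varphi|_k$ for $1\le k\le\beta$. So the pair is admissible for small $\gamma$.

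\paragraph{What the loss reveals.}
Given $i$, we have $Y=z^{(0)}+a_ib$. It equals $1$ with probability $a_ip_i(x)$ and $0$ with probability $a_i(1-p_i(x))$. Each intermediate multiple of $a_i$ has probability $a_i$, whatever $x$ and the lock may be. Put $\omega=Z/l$. By~\eqref{eq:pi},
\[
\mathbb P(Y=1)=\omega p(x),\qquad \mathbb P(Y=0)=\omega(1-p(x)),
\]
and the rest of the law of $Y$ is fixed.

Thus $\E_{D(x)}Y-\omega p(x)$ is constant, and $Y$ can be generated from a $\mathrm{Bernoulli}(p(x))$ variable. By~\eqref{eq:hardloss}, the value $Y(z)$ determines the whole function $\ell(z;\cdot)$. Lemma~\ref{lem:red} therefore applies to every loss-feedback method. It gives a lower bound of order $d^2T^3\ge cd^2\eps^{-6}$. \qed

\end{document}
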